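# Directed Cyclic Graphs, Superposition, and a Short Proof of the D-Separation Theorem for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes (1993) showed that d-separation characterizes the conditional independence relations and vanishing partial correlations entailed by a linear structural equation model, even when its graph has cycles. I give a self-contained proof in three short lemmas. The first restates d-separation in terms of common ancestors. The second obtains conditional independence by writing the solution of the equations as a sum of two independent vectors. The third obtains dependence from a geometric series. The proof uses no density, moral graph, or acyclic subgraph, and does not assume the theorem for acyclic graphs. It covers all distributions of independent errors and all coefficients for which the equations can be solved.

## 1. Introduction

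Feedback in equilibrium is often modeled by simultaneous linear equations, and the graph of such a system contains directed cycles. The usual arguments for acyclic models are then unavailable, because the variables cannot be generated one at a time from their parents. Spirtes (1993, 1995) showed that Pearl's d-separation criterion nevertheless identifies exactly the conditional independence relations that the equations entail. Koster (1996) independently established the Markov property of such systems.

The theorem has two halves. *Soundness* says that d-separated variables are conditionally independent in every model with the given graph. *Completeness* says that d-connected variables are conditionally dependent in some such model. The standard proof of soundness factors a density and translates d-separation into separation in an undirected graph. The standard proof of completeness reroutes paths until they form a subgraph in which a covariance can be calculated. Each half thus needs a graphical argument of its own.

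Here one short graphical lemma serves both halves, and each half is then a single matrix calculation. The argument also reaches errors that have no density. These fall within the statement of the theorem, but not within its original proof.

## 2. Directed Graphs and Linear Models

Let $G$ be a directed graph on a set $\mathbf V$ of $n$ vertices. Cycles are allowed, including pairs of opposite edges. An edge $u\to v$ has **tail** $u$ and **head** $v$, and makes $u$ a **parent** of $v$. A **walk** is a succession of steps along edges, each either **forward** (from tail to head) or **backward**. A **path** is a walk that repeats no vertex. If zero or more forward steps lead from $u$ to $v$, then $u$ is an **ancestor** of $v$ and $v$ is a **descendant** of $u$. A **collider** on a path is a vertex reached by a forward step and left by a backward step.

Distinct vertices $x,y$ outside a set $\mathbf Z$ are **d-connected** given $\mathbf Z$ if they are joined by a path on which every collider has a descendant in $\mathbf Z$ and no other vertex is in $\mathbf Z$. For disjoint sets $\mathbf X,\mathbf Y,\mathbf Z$, we call $\mathbf X$ and $\mathbf Y$ **d-separated** given $\mathbf Z$ if no member of $\mathbf X$ is d-connected to a member of $\mathbf Y$ given $\mathbf Z$.

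A linear structural equation model with graph $G$, or **LCT** in the terminology of Spirtes (1993), is a system

$$\xi=B\xi+\varepsilon .$$

The random vectors $\xi$ and $\varepsilon$ are indexed by $\mathbf V$, the coefficient $B_{vu}$ is zero unless $u\to v$ is an edge, and the errors $\varepsilon_v$ are jointly independent with positive variances. The matrix $I-B$ is necessarily invertible. Otherwise the equations would force a nontrivial linear combination of the errors to vanish, which is impossible for independent nonconstant variables. Subscripts denote subvectors and submatrices, and a statement of independence about a set $\mathbf S$ of vertices refers to $\xi_{\mathbf S}$.

An LCT **linearly entails** a statement if the statement holds for all choices of coefficients and error distributions with the same graph. It will not matter whether an edge may have coefficient zero, since we allow this in proving soundness and exclude it in proving completeness.

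When the variances are finite, $\xi$ has a positive definite covariance matrix $\Sigma$. The partial correlation $\rho_{xy.\mathbf Z}$ is a positive multiple of the partial covariance

$$\Sigma_{xy}-\Sigma_{x\mathbf Z}\,(\Sigma_{\mathbf Z\mathbf Z})^{-1}\,\Sigma_{\mathbf Zy}. \tag{1}$$

We use the textbook fact that, for a normal vector with positive definite covariance matrix, (1) vanishes exactly when $x$ and $y$ are independent given $\mathbf Z$.

## 3. Non-Recursive LCTs and Linked Variables

The results to be proved are those of Spirtes (1993).

**Cyclic D-Separation Theorem 1:** Let $L$ be an LCT with graph $G$, cyclic or acyclic, and let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint sets of vertices. Then $L$ linearly entails the independence of $\mathbf X$ and $\mathbf Y$ given $\mathbf Z$ if and only if they are d-separated given $\mathbf Z$.

**Cyclic D-Separation Theorem 2:** Let $L$ be an LCT with graph $G$, cyclic or acyclic, and let $x,y$ be distinct vertices outside $\mathbf Z$. Then $L$ linearly entails $\rho_{xy.\mathbf Z}=0$ if and only if $x$ and $y$ are d-separated given $\mathbf Z$.

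The Appendix contains the full proofs. The main idea can be seen in a model from Whittaker (1990), in which $bd\ne1$:

$$\xi_1=\varepsilon_1,\qquad \xi_2=\varepsilon_2,\qquad \xi_3=a\xi_1+b\xi_4+\varepsilon_3,\qquad \xi_4=c\xi_2+d\xi_3+\varepsilon_4 .$$

Observing $\xi_3$ and $\xi_4$ is equivalent to observing

$$\xi_3-b\xi_4=a\varepsilon_1+\varepsilon_3\qquad\text{and}\qquad \xi_4-d\xi_3=c\varepsilon_2+\varepsilon_4 .$$

One observation concerns only $(\varepsilon_1,\varepsilon_3)$, and the other only $(\varepsilon_2,\varepsilon_4)$. Separate observations of independent vectors leave them independent. Hence $\xi_1$ and $\xi_2$ are independent given $\xi_3$ and $\xi_4$, however the errors are distributed.

To find the two groups of errors in general, let $H$ be the graph obtained from $G$ by deleting every edge whose tail is in $\mathbf Z$. Write $A(v)$ for the set of ancestors of $v$ **in $H$**, and $A(\mathbf S)$ for the union of the sets $A(v)$ over $v\in\mathbf S$. Call distinct vertices $x,y$ outside $\mathbf Z$ **linked** if there is a sequence

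$$x=s_0,\ s_1,\ \dots,\ s_k,\ s_{k+1}=y\qquad(k\ge0,\quad s_1,\dots,s_k\in\mathbf Z)$$

in which $A(s_i)$ meets $A(s_{i+1})$ for $0\le i\le k$. Such a **linking sequence** may repeat members of $\mathbf Z$.

Lemma 1 shows that being linked is the same as being d-connected. If no member of $\mathbf X$ is linked to a member of $\mathbf Y$, the relevant errors fall into two groups, and Lemma 2 shows that observing $\xi_{\mathbf Z}$ amounts to a separate observation of each group. If $x$ and $y$ are linked, Lemma 3 chooses parameters for which (1) is a power series whose coefficients count linking sequences with positive weights. That series cannot vanish identically.

## 4. Linked Variables and Earlier Proofs

Spirtes (1993) proves soundness by changing variables in the density of the errors, marginalizing, and dividing the factors into two groups by an argument about paths. Spirtes (1995) gives a shorter account by appealing to the moral graph and factorization results of Lauritzen et al. (1990), whose proofs extend to cyclic graphs. Forré and Mooij (2017) and Bongers et al. (2021) also assume a density in the linear case, and treat discrete variables separately. Koster (1999) and Zhao (2024) allow correlated errors, but work with normal distributions. In Lemma 2 a single identity, equation (2), replaces both the change of variables and the factorization, and no distinction among kinds of error distribution arises.

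For completeness, Spirtes (1993) reroutes paths in two stages to obtain an acyclic subgraph, and then cites the acyclic theorem. Geiger and Pearl (1988) prove the acyclic theorem by a further reduction to a singly connected graph, followed by a calculation with a tridiagonal covariance matrix. Wu and Drton (2023), also in the acyclic case, put weights on a d-connecting walk. Another approach expands minors of $\Sigma$ over systems of treks (Sullivant, Talaska, and Draisma 2010; Draisma, Sullivant, and Talaska 2013). Lemma 3 gives every edge of $H$ the same coefficient. It selects no paths, so it never has to control their intersections, and it evaluates no determinant.

Several ingredients are borrowed. Deleting the edges out of $\mathbf Z$ is part of the pruning test in Darwiche (2009). Lemma 1 is a form of the known equivalence between the path and walk definitions of d-connection (Koster 2002; Zhao 2024, Proposition 6). A partition close to the one in Lemma 2 is used for acyclic graphs by Henson, Lal, and Pusey (2014).

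Pearl and Dechter (1996, section 3.1) explain a discrete version of Whittaker's example by essentially the reasoning of section 3. Their general argument counts solutions instead. Neal (2000) showed that its conclusion needs a stronger hypothesis than unique solvability of the whole system.

The relation between covariances and common ancestors goes back to Wright (1934). Geometric series over walks are familiar in Gaussian models (Malioutov, Johnson, and Willsky 2006), and Zhao (2024, equation 17) has an analogue of our series (4) for sets of walks. The reduction of Theorem 2 to normal errors is the one in Spirtes (1993). To my knowledge, the new steps are the general splitting argument of Lemma 2 and the use of an added variance on $\mathbf Z$ to prevent cancellation in Lemma 3.

## 5. Some Open Questions

The proof leaves two questions unanswered.

1. Spirtes (1995) gives a non-linear cyclic model in which d-separation is unsound. For which non-linear models does observing a d-separating set still amount to separate observations of two independent groups of errors?

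2. Lemma 3 chooses the error distributions along with the coefficients. If non-normal error distributions are prescribed in advance, when can every d-connection be turned into a conditional dependence by choosing the coefficients alone?

## Appendix

Fix $G$ and $\mathbf Z$, and let $H$, $A$, and "linked" be as in section 3.

**Lemma 1:** Distinct vertices $x,y$ outside $\mathbf Z$ are d-connected given $\mathbf Z$ if and only if they are linked.

Proof. Let $U$ be a d-connecting path from $x$ to $y$. The tail of an edge of $U$ is not a collider, hence not in $\mathbf Z$, so $U$ lies in $H$. Let $c_1,\dots,c_k$ be its colliders in order, and put $c_0=s_0=x$ and $c_{k+1}=s_{k+1}=y$. For $1\le i\le k$, follow a directed path from $c_i$ to $\mathbf Z$, and let $s_i$ be its first vertex in $\mathbf Z$. Then $c_i\in A(s_i)$ for every $i$. Between $c_i$ and $c_{i+1}$ there is no collider, so $U$ takes zero or more backward steps and then zero or more forward steps. The vertex at which it turns is in both $A(s_i)$ and $A(s_{i+1})$. Thus $x$ and $y$ are linked.

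Conversely, take a linking sequence. For $i=0,\dots,k$, walk in $H$ backward from $s_i$ to a member of $A(s_i)\cap A(s_{i+1})$, and then forward to $s_{i+1}$. Each of these descents except the last ends in $\mathbf Z$. So the resulting walk from $x$ to $y$ has the following property:

> (∗) Every forward step that has a backward step anywhere after it ends at an ancestor of a member of $\mathbf Z$.

Deleting steps preserves (∗). Delete closed subwalks until a path from $x$ to $y$ remains. By (∗), each of its colliders has a descendant in $\mathbf Z$. Each of its other vertices is $x$, $y$, or the tail of an edge of $H$, and so is outside $\mathbf Z$. ∴

**Lemma 2:** Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint, and suppose no member of $\mathbf X$ is linked to a member of $\mathbf Y$. Then $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$ in every LCT with graph $G$.

Proof. Starting from $\mathbf S=\mathbf X$, add to $\mathbf S$ any $z\in\mathbf Z$ for which $A(z)$ meets $A(\mathbf S)$, until no more can be added. Put

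$$\mathbf P=A(\mathbf S),\qquad \mathbf Q=A\big(\mathbf Y\cup(\mathbf Z\setminus\mathbf S)\big).$$

The set $\mathbf P$ misses $A(\mathbf Z\setminus\mathbf S)$ by construction and misses $A(\mathbf Y)$ by hypothesis. So $\mathbf P$ and $\mathbf Q$ are disjoint, with $\mathbf X\subseteq\mathbf P$, $\mathbf Y\subseteq\mathbf Q$, and $\mathbf Z\subseteq\mathbf P\cup\mathbf Q$. A parent in $G$ of a member of $\mathbf P$ lies in $\mathbf P\cup\mathbf Z$, and likewise for $\mathbf Q$. Hence every edge between $\mathbf P$ and $\mathbf Q$ has its tail in $\mathbf Z$, and no edge enters $\mathbf P\cup\mathbf Q$ from outside. The latter fact makes $I-B$ block triangular, so the equations for $\mathbf P\cup\mathbf Q$ form an invertible system by themselves. We may therefore assume $\mathbf V=\mathbf P\cup\mathbf Q$.

Let $D$ be the diagonal matrix with ones on $\mathbf P$ and zeros on $\mathbf Q$. The responses of the system to the two groups of errors,

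$$\alpha=(I-B)^{-1}D\varepsilon,\qquad \beta=(I-B)^{-1}(I-D)\varepsilon,$$

are independent, and $\xi=\alpha+\beta$. Put $\eta=\alpha-D\xi$. Since $\varepsilon=(I-B)\xi$,

$$(I-B)\eta=D(I-B)\xi-(I-B)D\xi=(BD-DB)\xi. \tag{2}$$

The $(v,u)$ entry of $BD-DB$ is $B_{vu}(D_{uu}-D_{vv})$. It vanishes unless $u\to v$ is an edge between $\mathbf P$ and $\mathbf Q$, in which case $u\in\mathbf Z$. Thus $\eta$ is a linear function of $\xi_{\mathbf Z}$, and

$$\alpha=D\xi+\eta,\qquad \beta=(I-D)\xi-\eta. \tag{3}$$

By (3), both $\alpha_{\mathbf Z}$ and $\beta_{\mathbf Z}$ are linear functions of $\xi_{\mathbf Z}$. Their sum is $\xi_{\mathbf Z}$. Conditioning on $\xi_{\mathbf Z}$ is therefore the same as conditioning on the pair $(\alpha_{\mathbf Z},\beta_{\mathbf Z})$.

This conditioning leaves $\alpha$ and $\beta$ independent. Indeed, for bounded measurable $f$ and $g$,

$$E[f(\alpha)g(\beta)\mid\alpha_{\mathbf Z},\beta_{\mathbf Z}]=E[f(\alpha)\mid\alpha_{\mathbf Z}]\;E[g(\beta)\mid\beta_{\mathbf Z}],$$

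because by independence both sides have the same integral over every event $\{\alpha_{\mathbf Z}\in F,\ \beta_{\mathbf Z}\in F'\}$ with $F,F'$ Borel.

Finally, (3) gives $\xi_{\mathbf X}=\alpha_{\mathbf X}-\eta_{\mathbf X}$ and $\xi_{\mathbf Y}=\beta_{\mathbf Y}+\eta_{\mathbf Y}$. Since $\eta$ is determined by $\xi_{\mathbf Z}$, these vectors are independent given $\xi_{\mathbf Z}$. ∴

**Lemma 3:** If $x$ and $y$ are linked, then $\rho_{xy.\mathbf Z}\ne0$ in some LCT with graph $G$, normal errors, and a nonzero coefficient on every edge.

Proof. Give each edge of $H$ the coefficient $1/(2n)$, and for the moment give the other edges of $G$ the coefficient zero. The row sums of $B$ are at most $1/2$, so

$$T=(I-B)^{-1}=I+B+B^2+\cdots .$$

The entries of $T$ are nonnegative, and $T_{vu}>0$ exactly when $u\in A(v)$. Hence the entries of $C=TT^{\top}$ are nonnegative, and $C_{uv}>0$ exactly when $A(u)$ meets $A(v)$.

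Take independent normal errors with variance $1+t$ on $\mathbf Z$ and variance $1$ elsewhere, where $t>0$. No edge of $H$ leaves a vertex $z\in\mathbf Z$, so column $z$ of $T$ is the unit vector at $z$. Consequently $\Sigma$ is $C$ with $t$ added to the diagonal entries indexed by $\mathbf Z$. For all large $t$, the geometric series shows that the partial covariance (1) equals

$$C_{xy}-C_{x\mathbf Z}\,(tI+C_{\mathbf Z\mathbf Z})^{-1}C_{\mathbf Zy}=\sum_{k\ge0}w_k\,(-1/t)^k, \tag{4}$$

where $w_0=C_{xy}$ and, for $k\ge1$,

$$w_k=\sum_{s_1,\dots,s_k\in\mathbf Z}C_{xs_1}C_{s_1s_2}\cdots C_{s_ky}.$$

Every term of every $w_k$ is nonnegative, and a linking sequence supplies a positive term. So (4) is a convergent power series in $-1/t$ with a nonzero coefficient, and we can fix a value of $t$ at which it is nonzero.

Now replace the zero coefficients on edges of $G$ by a sufficiently small positive number. By continuity, $I-B$ remains invertible and (1) remains nonzero. ∴

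**Theorem 1:** For disjoint $\mathbf X,\mathbf Y,\mathbf Z$, an LCT with graph $G$ linearly entails the independence of $\mathbf X$ and $\mathbf Y$ given $\mathbf Z$ if and only if they are d-separated given $\mathbf Z$.

Proof. If they are d-separated, apply Lemmas 1 and 2. If they are not, Lemmas 1 and 3 give $x\in\mathbf X$, $y\in\mathbf Y$, and a normal LCT with graph $G$ in which $\rho_{xy.\mathbf Z}\ne0$. In that model $x$ and $y$ are dependent given $\mathbf Z$, and hence so are $\mathbf X$ and $\mathbf Y$. ∴

**Theorem 2:** For distinct $x,y$ outside $\mathbf Z$, an LCT with graph $G$ linearly entails $\rho_{xy.\mathbf Z}=0$ if and only if $x$ and $y$ are d-separated given $\mathbf Z$.

Proof. Suppose they are d-separated, and consider any LCT with graph $G$ and finite variances. Replacing its errors by independent normal errors with the same variances leaves $\Sigma$, and hence $\rho_{xy.\mathbf Z}$, unchanged. In the normal model, Theorem 1 gives $\rho_{xy.\mathbf Z}=0$. The converse follows from Lemmas 1 and 3. ∴
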